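# Optimal Root Bounds for Boolean Expressions by Simultaneous Dissociation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociation bounds the probability of a Boolean expression by replacing its variables with independent copies. The known lower bounds for disjunctive expressions pay for each variable separately, by taking a root of the probability that it is false. We ask whether a single root, taken of the *result*, can pay for all variables at once. The answer depends on the *load* $L$, the largest weighted number of copies of any set of variables. No root of degree below $L$ works. Degree exactly $L$ works for all read-once dissociations with at most two dissociated variables per term, and for all left-deep query plans. With $k$ dissociated variables per term, degree $4^kL$ always works, and a factor exponential in $k$ is necessary. The two-variable case strictly strengthens the bound of Sah, Sawhney, Stoner and Zhao on the number of independent sets in a graph.

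**Highlights.** • Copies can keep, or even raise, their probabilities and still give a lower bound. • For the classes above, the worst-case error of the usual upper bound is exactly $L$. • Kahn's inequality for irregular graphs holds with arbitrary exponents in place of degrees.

## 1. Introduction

Gatterbauer and Suciu [1] split a variable of probability $p$ in a disjunctive expression into $n$ independent copies. Probability $p$ for each copy gives an upper bound, and probability $1-\sqrt[n]{1-p}$ gives a lower bound. In [2] they characterize all such *oblivious* bounds for one variable, and note that the characterization does not always extend to several. Query plans over probabilistic databases dissociate many variables at once [3], and the one-variable rule is then applied repeatedly. Van den Heuvel et al. [4] tune the resulting lower bounds to the instance, within the same rule. For small probabilities the losses multiply: a term with $k$ variables, each split evenly $n$ ways, shrinks by a factor of about $n^k$.

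In this paper, we move the root from the inputs to the output. Given a dissociation $\phi'$ of $\phi$, we ask for which $K$

$$\mathbf P[\phi]\ \ge\ 1-\sqrt[K]{1-\mathbf P[\phi']}$$

holds whatever the probabilities of the variables and whatever the remaining events. This includes the question of how far the usual upper bound $\mathbf P[\phi']$ can be from the truth.

The closest earlier results are not phrased in terms of dissociation. If no two terms share a copy and all copies keep their probabilities, Finner's inequality [5] gives the answer. Kahn [6] and Zhao [7] bound the number of independent sets in a regular graph. Sah, Sawhney, Stoner and Zhao prove Kahn's conjectured extension to irregular graphs [8], and extend it to weighted spin models [9]. These independent-set bounds turn out to be root bounds for one particular dissociation, in which each vertex divides an exponent equally among its edges. A general dissociation needs arbitrary divisions. We handle these by a variational argument in place of the induction on a vertex of maximum degree used in [8, 9].

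Sect. 2 fixes notation, Sect. 3 defines loads, and Sect. 4 states the results. Sect. 5 proves the central two-variable case, and Sect. 6 gives examples. The remaining proofs are in Appendix A.

## 2. Notation and Background

As in [1], *variables* are independent Boolean random variables. *Complex events* $A_i$ may be arbitrarily correlated with each other, but are independent of the variables. We write $\bigwedge e$ for the conjunction of a set $e$ of variables. Expressions use only $\wedge$ and $\vee$. An expression is *read-once* if no variable occurs twice, and its *terms* are those of its expansion into DNF.

We often use the logarithmic scale

$$H[\phi]=-\ln(1-\mathbf P[\phi]),\qquad \lambda_x=H[x]=-\ln(1-p_x),\qquad \lambda^S=\prod_{x\in S}\lambda_x .$$

Two independent events with values $a$ and $b$ have a disjunction of value $a+b$ and a conjunction of value

$$g(a,b)=-\ln\left(e^{-a}+e^{-b}-e^{-a-b}\right).$$

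For $a,b>0$,

$$0<g<\min(a,b),\qquad \partial_a g=1-e^{g-b},\qquad g\le ab. \tag{1}$$

The last inequality follows from $g(0,b)=0$ and $\partial_ag\le b$.

We use three classical inequalities.

- *Harris* [10]. Two bounded decreasing functions of independent real random variables have nonnegative covariance.
- *Finner* [5]. Let each $F_j\ge0$ depend on a subset $T_j$ of independent variables. If $t_j>0$ and $\sum_{j:\,x\in T_j}t_j\le1$ for every $x$, then $\mathbf E\prod_jF_j^{t_j}\le\prod_j(\mathbf EF_j)^{t_j}$.
- *Chebyshev.* If $(a_i-a_j)(s_i-s_j)\le0$ for all $i,j$, then $a$ and $s$ have nonpositive covariance under any probability weights.

## 3. Loads and Root Bounds

**Definition 3.1** (Weighted dissociation). *Let $e_1,\dots,e_n$ be nonempty sets of variables, not necessarily distinct. Let a substitution $\theta$ map new independent variables, called copies, to the original ones, and map each set $e_i'$ bijectively onto $e_i$. Put*

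$$\phi=A_0\vee\bigvee_{i=1}^n\Big(A_i\wedge\bigwedge e_i\Big),\qquad \phi'=A_0\vee\bigvee_{i=1}^n\Big(A_i\wedge\bigwedge e'_i\Big).$$

*Each copy $u$ of a variable $x$ has a weight $c(u)>0$ and the probability $1-(1-p_x)^{c(u)}$. The width is $k=\max_i|e_i|$. An instance is a choice of the probabilities $p_x$ and the events $A_i$.*

A copy of weight 1 keeps its probability. Variables that are not dissociated can be absorbed into the $A_i$, so they need not count towards the width.

**Definition 3.2** (Load). *A copy of a set $S$ of variables is a subset $S'$ of some $e_i'$ with $\theta(S')=S$. The load of $S$ and the load of the dissociation are*

$$\ell(S)=\sum_{S'}\prod_{u\in S'}c(u),\qquad L=\max_S\ell(S),$$

*where the sum runs over the distinct copies of $S$. Since $\ell(\emptyset)=1$, we have $L\ge1$.*

**Example 3.3.** With unit weights, $x_1y_1A_1\vee x_2y_2A_2$ has load 2. The expression $(x_1B_1\vee x_2B_2)(y_1C_1\vee y_2C_2)$ has load 4. Both have two copies of each variable, but the second has four copies of $\{x,y\}$.

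**Definition 3.4** (Root bound). *An instance satisfies the root bound of degree $K>0$ if $(1-\mathbf P[\phi])^K\le1-\mathbf P[\phi']$.*

One usually dissociates in order to reach a read-once expression. Our exact result covers the following ones.

**Definition 3.5** (Layered). *Partition the variables into $X_0,\dots,X_h$. Consider read-once expressions in the copies in which no term contains two copies of one variable.*

- *Such an expression has level 0 if it uses only copies of $X_0$ and its terms have size at most two.*
- *It has level $i\ge1$ if it is a disjunction of expressions $\alpha\wedge\chi$, where $\chi$ has level $i-1$ and $\alpha$ uses unit-weight copies of distinct variables of $X_i$. One of the two factors may be omitted.*

*An instance is layered if, under every truth assignment to the $A_i$ of positive probability, $\phi'$ is constant or equivalent to an expression of some level.*

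Every read-once dissociation of width at most two is layered, with arbitrary weights. So is the unit-weight dissociation computed by a left-deep plan for a conjunctive query without self-joins, of any width. Each join of such a plan adds one table, and that table is the next layer.

## 4. Optimal Root Bounds for Dissociated Expressions

**Theorem 4.1** (Disjunctive Dissociation). *Consider a dissociation of width $k$ and load $L$.*

*(a) Every layered instance satisfies the root bound of degree $L$.*

*(b) For every $K<L$, some instance violates the root bound of degree $K$. If the $e_i'$ are the terms of an expression of some level, this instance can be chosen layered.*

*(c) Every instance satisfies the root bound of degree $(2^k-1)^2L$.*

*(d) Part (a) fails without its hypothesis, already at width two. For every $r\ge1$, some unit-weight dissociation of width $3r$ needs degree at least $(401/400)^rL$.*

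For a single variable and $K=1$, the condition $L\le K$ says $\prod_i(1-p_i)\ge1-p$. This is the lower bound of [1].

**Theorem 4.2** (Conjunctive Dissociation). *Exchange $\wedge$ and $\vee$ in the definitions, and give a copy $u$ of $x$ the probability $p_x^{c(u)}$. Then Theorem 4.1 holds for the root bound $\mathbf P[\phi]\le\mathbf P[\phi']^{1/K}$.*

| | Disjunctive, $p'=1-(1-p)^c$ | Conjunctive, $p'=p^c$ |
|---|---|---|
| Upper bound | $\mathbf P[\phi']$, if all $c\ge1$ [1] | $\sqrt[L]{\mathbf P[\phi']}$ |
| Lower bound | $1-\sqrt[L]{1-\mathbf P[\phi']}$ | $\mathbf P[\phi']$, if all $c\ge1$ [1] |

Figure 1: Bounds on $\mathbf P[\phi]$ for layered instances.

**Corollary 4.3** (Worst-case error). *With unit weights, every layered disjunctive instance satisfies*

$$\mathbf P[\phi]\le\mathbf P[\phi']\le L\cdot\mathbf P[\phi].$$

*The factor $L$ is optimal for every dissociation given by an expression of some level. For an arbitrary unit-weight dissociation, the supremum of $\mathbf P[\phi']/\mathbf P[\phi]$ lies between $L$ and $(2^k-1)^2L$.*

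Thus a single evaluation of $\phi'$ bounds $\mathbf P[\phi]$ from both sides.

**Corollary 4.4** (Independent sets). *Let $G$ be a graph without isolated vertices, with fugacities $z_x\ge0$. Let each vertex $x$ choose numbers $m_{xy}>0$, one for each neighbor $y$, with $\sum_ym_{xy}=1$. Then*

$$\sum_{I\text{ independent}}\ \prod_{x\in I}z_x\ \le\ \prod_{xy\in E(G)}\Big((1+z_x)^{1/m_{yx}}+(1+z_y)^{1/m_{xy}}-1\Big)^{m_{xy}m_{yx}}.$$

The upper bound of [8] is the case of equal fugacities and $m_{xy}=1/\deg x$.

We do not know whether Theorem 4.1(a) extends to all read-once dissociations of width three or more. Those that are not layered are covered here only by part (c).

## 5. Bounds for Terms with Two Variables

We first need one property of $g$. For $a,b>0$, put

$$s(a,b)=1-\frac gb\in(0,1),\qquad \mu(a,b)=\frac{g-a\,\partial_ag}{b}.$$

**Lemma 5.1.** *We have $\mu>0$. If $\mu(a_1,b_1)=\mu(a_2,b_2)$, then $(a_1-a_2)\big(s(a_1,b_1)-s(a_2,b_2)\big)\le0$.*

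*Proof.* We use $(s,b)$ as coordinates. Solving $g=(1-s)b$ for $a$ gives

$$a=\ln\frac{e^b-1}{e^{sb}-1}=\int_s^1\frac{b}{1-e^{-rb}}\,dr .$$

So $a$ is strictly decreasing in $s$ and increasing in $b$. By (1), $\partial_ag=1-e^{-sb}$, and hence

$$\mu=\int_s^1\Big(1-\frac{1-e^{-sb}}{1-e^{-rb}}\Big)\,dr .$$

This is positive and strictly decreasing in $s$.

It is also decreasing in $b$. Indeed, the logarithmic derivative of the fraction with respect to $b$ is $(\eta(sb)-\eta(rb))/b$, where $\eta(z)=z/(e^z-1)$. This is positive for $r>s$, because $\eta$ is decreasing.

Therefore, if two points have the same $\mu$ and $s_1<s_2$, then $b_1>b_2$, and so $a_1>a_2$. □

Now let $G$ be a finite simple graph on the variables, and put $H(\lambda)=H\big[\bigvee_{xy\in E(G)}xy\big]$. A *block* $j$ sits on an edge $xy$. It carries a number $f_j>0$ and two *shares* $m_{jx},m_{jy}\ge0$. It is *active* if $m_{jx},m_{jy},\lambda_x,\lambda_y$ are all positive. In that case, define

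$$a_{jx}=\frac{f_j\lambda_x}{m_{jy}},\qquad a_{jy}=\frac{f_j\lambda_y}{m_{jx}},\qquad W_j=\frac{m_{jx}m_{jy}}{f_j}\,g(a_{jx},a_{jy}).$$

Otherwise, put $W_j=0$. By (1),

$$0\le W_j\le\min(\lambda_xm_{jx},\ \lambda_ym_{jy}), \tag{2}$$

so $W_j$ is continuous in $(\lambda,m)$. We write $j\ni x$ if $x$ is an end of the edge of $j$.

**Proposition 5.2** (Block inequality). *Let finitely many blocks satisfy $\sum_{j\ni x}m_{jx}\le1$ for every vertex $x$, and $\sum_{j\text{ on }xy}f_j\le1$ for every edge $xy$. Then $\sum_jW_j\le H(\lambda)$.*

We study a largest violation, varying the shares as well as the probabilities. The deletion of a neighborhood in Step 2 is the usual recurrence for independent sets, as in [8]. Differentiating the free energy is familiar from the occupancy method [11].

*Proof.* Fix $G$ and the $f_j$, and suppose that the inequality fails. Then, for some $\Lambda,\varepsilon>0$, the function

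$$\Phi(\lambda,m)=\sum_jW_j-H(\lambda)-\varepsilon\sum_x\lambda_x$$

has a positive maximum on the compact set given by $0\le\lambda_x\le\Lambda$ and the constraints on the shares. Fix a maximizer. Since $H\ge0$, some block is active. Call the ends of active blocks *active vertices*. From now on, sums over blocks run over active blocks only.

For a block $j$ with ends $x$ and $y$, in either order, put $s_{jy}=s(a_{jx},a_{jy})$. Then $W_j=\lambda_ym_{jy}(1-s_{jy})$.

*Step 1: varying the shares.* Let $y$ be active. For each $j\ni y$, let $x$ denote its other end. Direct differentiation gives

$$\frac{\partial W_j}{\partial m_{jy}}=\lambda_y\,\mu(a_{jx},a_{jy})>0 .$$

Hence the active shares at $y$ sum to 1. Otherwise we could increase $\Phi$ by giving an active block some share that is unused or held by an inactive block. Moreover, $\mu(a_{jx},a_{jy})$ is the same for all active $j\ni y$, since share can be moved between any two of them in either direction.

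Put $\bar s_y=\sum_{j\ni y}m_{jy}s_{jy}$. By Lemma 5.1, the numbers $a_{jx}$ and $s_{jy}$ are oppositely ordered. Apply Chebyshev's inequality with the weights $m_{jy}$, and use $m_{jy}a_{jx}=f_j\lambda_x$. This gives

$$\sum_{j\ni y}f_j\lambda_x\,(s_{jy}-\bar s_y)\le0 . \tag{3}$$

For inactive $y$, put $\bar s_y=1$. Then every vertex $y$ satisfies

$$\sum_{j\ni y}W_j=\lambda_y(1-\bar s_y). \tag{4}$$

*Step 2: varying the probabilities.* Let $x$ be active. For each $j\ni x$, let $y$ denote its other end. By (1),

$$\frac{\partial W_j}{\partial\lambda_x}=m_{jx}\left(1-e^{-a_{jy}s_{jy}}\right).$$

Inactive blocks stay inactive under small changes of $\lambda_x$. The shares $m_{jx}$ sum to 1, and $m_{jx}a_{jy}=f_j\lambda_y$. So Jensen's inequality gives

$$\frac{\partial}{\partial\lambda_x}\sum_jW_j\ \le\ 1-\exp\Big(-\sum_{j\ni x}f_j\lambda_ys_{jy}\Big). \tag{5}$$

Next, let $Q=e^{-H}$ be the probability that no edge is true. Let $\lambda^\circ$ arise from $\lambda$ by setting the coordinates in the neighborhood $N(x)$ to zero. Given that $x$ is true, the probability that no edge is true equals

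$$Q_1=Q(\lambda^\circ)\prod_{y\in N(x)}e^{-\lambda_y}.$$

Conditioning on $x$ shows that $\partial Q/\partial\lambda_x=Q_1-Q$. Therefore

$$\frac{\partial H}{\partial\lambda_x}=1-\exp\Big(H(\lambda)-H(\lambda^\circ)-\sum_{y\in N(x)}\lambda_y\Big).$$

Passing from $\lambda$ to $\lambda^\circ$ sets $W_j$ to zero for the blocks that meet $N(x)$, and leaves the other blocks unchanged. From $\Phi(\lambda,m)\ge\Phi(\lambda^\circ,m)$ and (4), we get

$$H(\lambda)-H(\lambda^\circ)\le\sum_{y\in N(x)}\lambda_y(1-\bar s_y).$$

Since $\bar s_y\ge0$ and the $f_j$ on each edge sum to at most 1, it follows that

$$\frac{\partial H}{\partial\lambda_x}\ \ge\ 1-\exp\Big(-\sum_{y\in N(x)}\lambda_y\bar s_y\Big)\ \ge\ 1-\exp\Big(-\sum_{j\ni x}f_j\lambda_y\bar s_y\Big). \tag{6}$$

As $\lambda_x>0$ may be decreased, $\partial\Phi/\partial\lambda_x\ge0$. So the left side of (5) exceeds the left side of (6) by at least $\varepsilon$. This yields

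$$\sum_{j\ni x}f_j\lambda_y\,(s_{jy}-\bar s_y)>0 . \tag{7}$$

*Step 3: summing.* Multiply (3) by $\lambda_y$ and sum over active $y$. Multiply (7) by $\lambda_x$ and sum over active $x$. Both results equal the sum of $f_j\lambda_x\lambda_y(s_{jy}-\bar s_y)$ over all active blocks and both orders of their ends. This sum is thus both nonpositive and positive, a contradiction. □

For an expression $\psi_j$ in the copies, let $\ell_j$ be the load function of its terms, and let $\theta\psi_j$ be the result of substituting the original variables.

**Proposition 5.3** (Level 0). *Let $\psi_j$ be finitely many expressions of level 0. Let $t_j>0$ satisfy $\sum_jt_j\ell_j(S)\le1$ for all nonempty $S$. Then*

$$1-\mathbf P\Big[\bigvee_j\theta\psi_j\Big]\ \le\ \prod_j\big(1-\mathbf P[\psi_j]\big)^{t_j}. \tag{8}$$

*Proof.* By continuity, assume $0<p_x<1$ for all $x$. Splitting a disjunction into its disjuncts, each with the same $t_j$, changes neither the hypothesis nor (8). So assume that each $\psi_j$ is a single copy or a product $(\bigvee U)\wedge(\bigvee V)$ of two disjunctions of copies.

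Consider a product with coefficient $t$. Its value is $g(a,b)$, where

$$a=\sum_{u\in U}c(u)\lambda_{\theta u},\qquad b=\sum_{v\in V}c(v)\lambda_{\theta v}.$$

For each $(u,v)\in U\times V$, create a block on the edge between $x=\theta u$ and $y=\theta v$, with

$$f=t\,c(u)c(v),\qquad m_x=f\lambda_y/b,\qquad m_y=f\lambda_x/a .$$

This block has $a_x=a$, $a_y=b$ and $W=f\lambda_x\lambda_y\,g(a,b)/(ab)$. So the values $W$ of these blocks sum to $t\,g(a,b)$. For fixed $u$, the shares $m_x$ sum to $t\,c(u)$, and likewise for fixed $v$. Hence the hypothesis for singletons gives the vertex constraints of Prop. 5.2, and the hypothesis for pairs gives its edge constraints.

Let $Z$ be the set of variables that have a copy which is itself one of the $\psi_j$. Let $G$ be the graph formed by the edges of the blocks that avoid $Z$. Then

$$H\Big[\bigvee_j\theta\psi_j\Big]=\sum_{x\in Z}\lambda_x+H(\lambda).$$

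By (2) and the hypothesis for singletons, the single copies and the blocks that meet $Z$ together contribute at most $\sum_{x\in Z}\lambda_x$ to $\sum_jt_jH[\psi_j]$. By Prop. 5.2, the other blocks contribute at most $H(\lambda)$. This is (8) on the logarithmic scale. □

## 6. Illustration

Let $G=(V,E)$ be a $d$-regular graph and $\phi=\bigvee_{xy\in E}xyA_{xy}$. For bipartite $G$, this is the lineage of the standard hard query $R(x),S(x,y),T(y)$. Give each occurrence of a variable its own copy, of weight $c$. Every instance is layered, and $L=\max(1,dc,c^2)$.

Suppose that all $A_{xy}$ are true and that all variables have probability $p\to0$. Then $\mathbf P[\phi]\sim|E|p^2$. Figure 2 compares three weights.

| Weight $c$ | Probability of a copy | Degree $L$ | Lower bound as $p\to0$ |
|---|---|---|---|
| $1/d$, as in [1] | $1-\sqrt[d]{1-p}$ | $1$ | $\mathbf P[\phi]/d^2$ |
| $1$ | $p$ | $d$ | $\mathbf P[\phi]/d$ |
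| $d$ | $1-(1-p)^d$ | $d^2$ | $\mathbf P[\phi]$ |

Figure 2: Three lower bounds, each valid for all probabilities and all events $A_{xy}$.

No tuning within the one-variable rule matches the last row. Suppose that $G$ has no 4-cycle, and take any read-once dissociation in which the weights of each variable sum to at most 1. In each product, one side consists of copies of a single variable, so it has total weight at most 1. The other sides have total weight at most $|V|$ over all products. By (1),

$$\mathbf P[\phi']\le|V|\ln^2(1-p)\sim(2/d)\,\mathbf P[\phi].$$

Incidence graphs of projective planes have no 4-cycle and have $d$ of order $\sqrt{|V|}$, so the gain is polynomial in the size of the input. For other events the first row can be the best of the three, and one may take the maximum over several weights.

Unequal shares also give a strict gain. The path on four vertices has 8 independent sets, and the bound of [8] is $5\cdot7^{1/4}\approx8.133$. Let both inner vertices give the share $2/5$ to the middle edge. Corollary 4.4 then gives

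$$(1+2^{5/3})^{6/5}\,(2^{7/2}-1)^{4/25}\approx8.071 .$$

On disjoint unions of this path, the improvement is exponential in the number of vertices.

## Appendix A. Proofs of Main Theorems

For parts (a) and (c), it suffices to treat constant events $A_i$. Indeed, suppose that $1-\mathbf P[\phi]\le(1-\mathbf P[\phi'])^{1/K}$ holds conditionally on each truth assignment to the $A_i$. The function $z^{1/K}$ is concave for $K\ge1$, so Jensen's inequality removes the conditioning. We may also assume that $\phi$ is not constant and, by continuity, that $0<p_x<1$.

*Proof of Theorem 4.1(a).* We extend Prop. 5.3 to every level by induction. Take a family of level $i\ge1$, and split disjunctions so that $\psi_j=\alpha_j\wedge\chi_j$. An omitted factor counts as true.

The loads of $\chi_j$ are at most those of $\psi_j$. Condition on the variables in $X_i$, and apply the induction hypothesis to those $\chi_j$ for which $\theta\alpha_j$ is true. It bounds the conditional probability that every $\theta\psi_j$ is false by

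$$\prod_jF_j^{t_j},\qquad F_j=1-\mathbf 1[\theta\alpha_j]\cdot\mathbf P[\chi_j].$$

If one of these $\chi_j$ is omitted, both the probability and the bound are zero.

A variable $x$ of $\theta\alpha_j$ has $\ell_j(\{x\})=1$. So the $t_j$ for which $F_j$ depends on $x$ sum to at most 1. Also $\mathbf P[\theta\alpha_j]=\mathbf P[\alpha_j]$, and thus $\mathbf EF_j=1-\mathbf P[\psi_j]$. Finner's inequality now gives (8).

Finally, let $\phi'$ be equivalent to an expression $\psi$ of some level. The terms of a read-once expression are its prime implicants, so they are among the $e_i'$. Hence $\psi$ has load at most $L$. Apply (8) to $\psi$ alone, with $t=1/L$. □

*Proof of Theorem 4.1(b).* If $L=1$, let $\mathbf P[A_0]=1/2$ and make all other events false. This violates the root bound for every $K<1$.

Otherwise, take a nonempty $S$ with $\ell(S)=L$. Make $A_0$ false, and make $A_i$ true exactly when $S\subseteq e_i$. Let $p_x=\varepsilon$ on $S$ and $p_x=1$ elsewhere. Then $\mathbf P[\phi]=\varepsilon^{|S|}$, and $\phi'$ is almost surely the disjunction of the copies of $S$. Two distinct copies of $S$ together contain more than $|S|$ variables. By inclusion-exclusion,

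$$\mathbf P[\phi']=(L+o(1))\,\varepsilon^{|S|}\qquad(\varepsilon\to0).$$

So the root bound fails for $K<L$ and small $\varepsilon$.

Suppose that the $e_i'$ are the terms of an expression of some level. Then the selected terms arise by deleting disjuncts recursively. At a disjunction, keep the disjuncts that have a term containing a copy of the required set. At a conjunction, the factors use disjoint sets of original variables, so the required set splits uniquely among them. Deleting disjuncts preserves the level, so the instance is layered. □

*Proof of Theorem 4.1(c).* We combine a cover by small sets, as in the theory of expectation thresholds [12], with Janson's Laplace transform argument [13]. Put $\kappa=2^k-1$.

Assign numbers $\nu_e\ge0$ to the distinct sets $e=e_i$ whose event $A_i$ is true, and write $\nu(S)=\sum_{e\supseteq S}\nu_e$. Choose them to maximize $M=\sum_e\nu_e$, subject to $\nu(S)\le\lambda^S$ for all nonempty $S$. Let $\mathcal C$ be the family of nonempty sets for which equality holds. By maximality, every such $e$ contains a member of $\mathcal C$.

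If $\phi'$ is true, then some copy of a member of $\mathcal C$ is true. By (1), a copy $S'$ of $S$ has $H[\bigwedge S']\le\lambda^S\prod_{u\in S'}c(u)$. Harris's inequality therefore gives

$$H[\phi']\le\sum_{S\in\mathcal C}\ell(S)\lambda^S\le L\sum_{S\in\mathcal C}\nu(S)\le L\kappa M. \tag{9}$$

To bound $H[\phi]$ from below, take independent Poisson variables $\xi_x$ with means $\lambda_x$, and let $x$ be true when $\xi_x\ge1$. Put

$$T(\xi)=\sum_e\nu_e\prod_{x\in e}\frac{\xi_x}{\lambda_x},\qquad \Delta_e=T(\xi+\mathbf 1_e)-T(\xi).$$

Both are polynomials in $\xi$ with nonnegative coefficients, and

$$\mathbf E\Delta_e=\sum_{\emptyset\ne S\subseteq e}\frac{\nu(S)}{\lambda^S}\le\kappa .$$

Use the identity $\mathbf E[\xi_xF(\xi)]=\lambda_x\mathbf EF(\xi+\mathbf 1_x)$, followed by the inequalities of Harris and Jensen. For $\sigma\ge0$, we obtain

$$\mathbf E\big[Te^{-\sigma T}\big]=\sum_e\nu_e\,\mathbf E\big[e^{-\sigma T}e^{-\sigma\Delta_e}\big]\ge Me^{-\sigma\kappa}\,\mathbf E\big[e^{-\sigma T}\big].$$

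So $-\ln\mathbf E[e^{-\sigma T}]$ has derivative at least $Me^{-\sigma\kappa}$ in $\sigma$. It is at most $H[\phi]$, because $T=0$ whenever $\phi$ is false. Integrating over $\sigma\ge0$ gives $H[\phi]\ge M/\kappa$. With (9), this yields $H[\phi']\le\kappa^2L\,H[\phi]$. □

*Proof of Theorem 4.1(d).* Let $C$ be the disjunction of the edges of a 4-cycle. Let $C'$ be that of an 8-cycle which winds twice around it, with unit weights. Then $L=2$. The two cycles have 7 and 47 independent sets. At probability $1/2$,

$$1-\mathbf P[C']=\frac{47}{256}<\frac{49}{256}=(1-\mathbf P[C])^2 .$$

So degree $L$ fails. The direction of this inequality is an instance of Ruozzi's theorem on graph covers [14].

Next, dissociate $zC\vee zy\vee zy$ into $z_1C'\vee z_2y_1\vee z_2y_2$, with unit weights. This has width 3 and load 2. Give $z$ probability $\varepsilon$ and all other variables probability $1/2$. The original expression has probability $200\varepsilon/256$, and the dissociated one has probability $401\varepsilon/256+O(\varepsilon^2)$.

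The conjunction of $r$ such expressions on disjoint variables has width $3r$ and load $L=2^r$. As $\varepsilon\to0$, both of its probabilities tend to zero, and their ratio tends to $(401/400)^rL$. Any valid degree must be at least this limit. □

*Proof of Theorem 4.2.* Negate all variables, copies and events, and apply De Morgan's laws. □

*Proof of Corollary 4.3.* The inequality $\mathbf P[\phi]\le\mathbf P[\phi']$ is [1, Theorem 4.1(a)], applied to one variable at a time. A root bound of degree $K\ge1$ gives

$$\mathbf P[\phi']\le1-(1-\mathbf P[\phi])^K\le K\,\mathbf P[\phi].$$

In the instances constructed for Theorem 4.1(b), the ratio tends to $L$. □

*Proof of Corollary 4.4.* Put $\lambda_x=\ln(1+z_x)$. The left side then equals $\exp\big(\sum_x\lambda_x-H(\lambda)\big)$. Apply Prop. 5.2 with one block on each edge $xy$, with $f=1$ and shares $m_{xy}$ at $x$ and $m_{yx}$ at $y$. Since $g(a,b)=a+b-\ln(e^a+e^b-1)$, this block has

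$$W=m_{xy}\lambda_x+m_{yx}\lambda_y-m_{xy}m_{yx}\ln\left(e^{\lambda_x/m_{yx}}+e^{\lambda_y/m_{xy}}-1\right).$$

The linear parts sum to $\sum_x\lambda_x$ over all edges, and the claim follows. □

## Appendix B. Nomenclature

| | |
|---|---|
| $x,y,z$; $u,v$ | variables; copies |
| $\theta$, $c(u)$ | substitution from copies to variables; weight of a copy |
| $\ell(S)$, $L$ | load of a set; load of the dissociation |
| $k$, $K$ | width; degree of the root |
| $H[\phi]$, $\lambda_x$ | $-\ln(1-\mathbf P[\phi])$; $-\ln(1-p_x)$ |
| $g(a,b)$ | value of $H$ for a conjunction of independent events with values $a,b$ |
| $f_j$, $m_{jx}$, $W_j$ | edge fraction, share and value of a block |
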